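# Optimization with an Uncontrollable Field: Equilibria of Maximal Gain and Geodesic Nets

Claude

*Autonomous unpublished manuscript*

Keywords: Min-equilibrium problem, riskiness index, Lane–Emden equation, concentration on geodesics, rectifiable varifolds.

**Abstract**

Motivated by the trade-off between value and riskiness in Zhou's min-equilibrium approach, we study an uncontrollable field whose equilibria solve the subcritical Dirichlet problem $-\Delta u=a|u|^{p-1}u$ in a bounded smooth domain of $\mathbb R^N$, $N\ge2$. The control is the positive weight $a$. We determine the geometry of the equilibria whose gain has the largest order that their riskiness (Morse index) allows. If the gains tend to infinity and the controls converge in $C^1$, their energy concentrates, along a subsequence, on a geodesic net (a stationary rectifiable varifold) of an explicit conformal metric. Conversely, for a smooth control, every simple closed geodesic and every simple orthogonal geodesic chord occurs, after a change of the control that tends to zero in $C^1$. No symmetry, nondegeneracy or nonresonance is assumed. On a uniformly convex domain, concentration on a chord also occurs for a fixed, Baire generic weight $C^1$-close to 1.

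## 1 Introduction

Excited states of a nonlinear field are saddle points of its energy, and algorithms such as the local minimax method [11] seek them in the order of their Morse indices. Zhou [20] proposed to use such states in decision making. When an objective depends on a variable that cannot be controlled, one may replace the minimax solution by another equilibrium with a better value but a positive riskiness index. Which equilibria make the best use of a given riskiness was left open.

We take up this question for the model problem of [11]. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded smooth domain with outer normal $\nu$. Let $p>1$ and $(N-2)p<N+2$. The objective to be minimized is
$$J(a,u)=\int_\Omega \frac{a}{p+1}|u|^{p+1}-\frac12|\nabla u|^2 .$$
A *control* is a positive function $a\in C^1(\bar\Omega)$, and $u\in H^1_0(\Omega)$ is uncontrollable. We call $(a,u)$ an *equilibrium pair* if $u\ne0$ and
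$$-\Delta u=af(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad f(u)=|u|^{p-1}u. \tag{1.1}$$
Then $u\in C^2(\bar\Omega)$. The minimax solution is the local maximum $u=0$, with value 0. An equilibrium pair has value $-\frac{p-1}{2(p+1)}E(u)$, where $E(u)=\int|\nabla u|^2$. We call $E(u)$ the *gain*, and describe its location by the probability measure $\mu_u=|\nabla u|^2dx/E(u)$.

The *riskiness* $m(u)$ is the Morse index of
$$Q(\phi)=\int_\Omega|\nabla\phi|^2-pa|u|^{p-1}\phi^2,$$
and $m^*(u)$ is the index plus the nullity. The riskiness index of [20], whenever defined, lies between these two numbers. Two questions arise:

(a) What do the equilibria with the largest gain for their riskiness look like?

(b) Which of the possible shapes occur, and how can they be constructed?

Put
$$s=\frac{2(p+1)}{p-1}-N>0,\qquad \beta=\frac{2}{(p-1)s},\qquad \omega=a^\beta .$$
The $k$-th symmetric minimax level has order $k^{1+s/N}$ [2]. Bahri and Lions [3] proved that solutions of bounded index are bounded, and Yang [19] made the bound polynomial. Hajlaoui, Harrabi and Mtiri [8] obtained $E\le Cm^{1+s+N}$. The correct order is $m^{1+s}$, and our subject is the equilibria that reach it. We prove that they are governed by the geodesics of the metric $\omega^2|dx|^2$.

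- If $E(u_n)\to\infty$, $E(u_n)\ge c\,m(u_n)^{1+s}$ and the controls converge in $C^1$ to a control $a$, then every limit of $\mu_{u_n}$ is a geodesic net, in the sense of rectifiable varifolds (Theorem 3.2).
- For smooth $a$, a simple closed curve or chord carries such a limit if and only if it is a geodesic, orthogonal to $\partial\Omega$ at its ends. If its length in the metric is $\ell$, the best asymptotic ratio $E/m^{1+s}$ on it is comparable to $\ell^{-s}$ (Corollary 3.1 and Theorem 4.1).

The two directions parallel the theorems of Hutchinson–Tonegawa [9] and Pacard–Ritoré [14] on phase transitions and minimal hypersurfaces, although (1.1) has no small parameter. For singularly perturbed Schrödinger equations, del Pino, Kowalczyk and Wei [5] obtained concentration on weighted geodesics under nondegeneracy and gap conditions. Symmetric chains of peaks were built for other equations in [6,13]. We need none of these conditions because we let the control absorb the error. The price is that our controls $a_n$ converge to $a$ without being equal to it. We do not construct nets with junctions, and for a fixed control we obtain only a generic result.

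Section 2 contains the basic estimates. Question (a) is treated in Section 3 and question (b) in Section 4. Section 5 applies the results to optimal and to generic controls.

## 2 Riskiness and the Stress of an Equilibrium

In Sections 2 and 3, constants depend only on $p$, $\Omega$, a lower bound for $a$ and an upper bound for $\|a\|_{C^1}$. Functions are extended by zero outside $\Omega$. For an equilibrium pair write $E=E(u)$, $m=m(u)$ and $e_u=|\nabla u|^2+a|u|^{p+1}$. Since $Q(u)=(1-p)E<0$, we have $m\ge1$.

The first lemma counts disjoint unstable balls, a familiar device for minimal surfaces; see [15].

LEMMA 2.1. *For every $r>0$ there is a union $\mathcal B_r$ of at most $m$ balls of radius $4r$ such that $\int_{\Omega\setminus\mathcal B_r}e_u\le Cmr^{-s}$.*

Proof. Testing (1.1) with $u\phi^2$ gives
$$\int|\nabla(u\phi)|^2=\int a|u|^{p+1}\phi^2+u^2|\nabla\phi|^2,\qquad Q(u\phi)=\int u^2|\nabla\phi|^2-(p-1)a|u|^{p+1}\phi^2 .$$
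Let $D_\rho$ be the set of $x\in\bar\Omega$ for which $Q$ takes a negative value on $H_0^1(\Omega\cap B_{2\rho}(x))$. For $x\in\bar\Omega\setminus D_\rho$ take $\phi=\eta^{(p+1)/(p-1)}$, where $\eta$ is a standard cutoff between $B_\rho(x)$ and $B_{2\rho}(x)$. By Hölder's inequality,
$$\int|u|^{p+1}\phi^2\le C\int u^2|\nabla\phi|^2\le C\rho^{-2+N\frac{p-1}{p+1}}\Big(\int|u|^{p+1}\phi^2\Big)^{\frac2{p+1}} .$$
Hence $\int_{B_\rho(x)}e_u\le C\rho^{-s}$.

A $4\rho$-separated subset of $D_\rho$ has at most $m$ points, so $D_\rho$ is covered by at most $m$ balls of radius $4\rho$. For $\rho=r$ these form $\mathcal B_r$. It also follows that $D_{2\rho}\setminus D_\rho$ is covered by $Cm$ balls of radius $\rho$ centred in that set. Since $D_\rho=\bar\Omega$ for large $\rho$, summing over $\rho=2^jr$, $j\ge0$, proves the lemma. ∎

Define the stress tensor and a constant by
$$T=\nabla u\otimes\nabla u-\Big(\frac12|\nabla u|^2-\frac a{p+1}|u|^{p+1}\Big)I,\qquad \lambda=1-\frac N2+\frac N{p+1}=\frac1{(p+1)\beta}.$$
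Then $|T|\le Ce_u$ and $\int\operatorname{tr}T=\lambda E$. By (1.1), $\operatorname{div}T=|u|^{p+1}\nabla a/(p+1)$, and $T\nu=\frac12|\nabla u|^2\nu$ on $\partial\Omega$. This gives the Pohozaev identity
$$\int_\Omega T:D\xi+\frac1{p+1}\int_\Omega|u|^{p+1}\nabla a\cdot\xi=\frac12\int_{\partial\Omega}|\nabla u|^2\,\xi\cdot\nu \tag{2.1}$$
for Lipschitz vector fields $\xi$. Taking for $\xi$ an extension of $\nu$ yields $\int_{\partial\Omega}|\nabla u|^2\le CE$. Therefore
$$\Big|\int T:D\xi\Big|\le CE\,\|\xi\|_\infty . \tag{2.2}$$
For smooth $\phi$ we also have
$$\int(|\nabla u|^2-a|u|^{p+1})\phi=\frac12\int u^2\Delta\phi=O(E^{2/(p+1)}). \tag{2.3}$$

LEMMA 2.2. *$E\le Cm^{1+s}$.*

Proof. Let $\xi_j(x)$ be the length of the part of $(-\infty,x_j)$ covered by the projection of $\mathcal B_r$ to the $j$-th axis. Then $|\xi|\le Cmr$, $|D\xi|\le C$, and $D\xi=I$ on $\mathcal B_r$. By (2.2) and Lemma 2.1, $\lambda E\le CmrE+Cmr^{-s}$. Take $r=c/m$ with $c$ small. ∎

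## 3 Concentration Analysis of Efficient Equilibria

DEFINITION 3.1. *A sequence of equilibrium pairs $(a_n,u_n)$ is* efficient at *a control $a$ if $a_n\to a$ in $C^1(\bar\Omega)$, $E(u_n)\to\infty$, and its* efficiency *$\mathcal E=\liminf E(u_n)/m(u_n)^{1+s}$ is positive.*

DEFINITION 3.2. *Let $\Gamma\subset\bar\Omega$ be countably 1-rectifiable, with unit tangent $\tau$. A probability measure $\mu=\Theta\,\mathcal H^1|_\Gamma$ is a* geodesic net *of $a$ if*
$$\int\big(\tau\cdot D\xi\,\tau+\nabla\log\omega\cdot\xi\big)\,d\mu\ge0 \tag{3.1}$$
*for every $C^1$ field $\xi$ with $\xi\cdot\nu\ge0$ on $\partial\Omega$.*

The integral is the first variation of the length of $\Gamma$ in the metric $\omega^2|dx|^2$, counted with the real multiplicity $\Theta/\omega$. It vanishes when $\xi$ is tangent to $\partial\Omega$. For a finite graph, the interior edges are thus geodesics with balanced forces at interior vertices. Finiteness of the graph is not part of the definition.

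We use the following form of White's theorem. Let $S$ be a compactly supported $\mathbb R^N$-valued measure whose divergence is a finite measure, that is, a normal 1-current. For each unit vector $\mathbf e$ one has $S\cdot\mathbf e=\int S_t\,dt$, where the slice $S_t$ is a finite signed measure on $\{x\cdot\mathbf e=t\}$.

THEOREM 3.1. *([17]) If, for every $\mathbf e$, almost all slices $S_t$ are purely atomic, then $S=\vartheta\tau\,\mathcal H^1|_\Gamma$ for a countably 1-rectifiable set $\Gamma$ with unit tangent $\tau$ and an integrable real function $\vartheta$.* ∎

THEOREM 3.2. *Let $(a_n,u_n)$ be efficient at $a$, with efficiency $\mathcal E$. Then every weak limit point $\mu$ of $\mu_{u_n}$ is a geodesic net of $a$. Its density satisfies*
$$\mathcal H^1(\{\Theta\ge h\})\le C(h\mathcal E)^{-1/(1+s)}\qquad\forall\,h>0. \tag{3.2}$$

Proof. Write $E_n,m_n,T_n$ for the quantities attached to $u_n$. By Lemma 2.2, $m_n\to\infty$. Pass to a subsequence with $\mu_{u_n}\to\mu$ and $T_n\,dx/E_n\to\mathsf T$ as measures on $\bar\Omega$. By (2.3), $a_n|u_n|^{p+1}dx/E_n\to\mu$. Hence $\mathsf T$ is symmetric and $\operatorname{tr}\mathsf T=\lambda\mu$.

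Fix unit vectors $\mathbf e,\mathbf e'$. By (2.2), $S=\mathsf T\mathbf e'$ is a normal current. We estimate its slices by the method of the closure theorems in [1,17].

Let $S_{n,t}$ be the measure on $\{x\cdot\mathbf e=t\}$ with density $\mathbf e\cdot T_n\mathbf e'/E_n$. For $\phi\in C_c^1(\mathbb R^N)$, apply (2.2) to $\xi=\psi(x\cdot\mathbf e)\phi(x)\mathbf e'$ to get
$$\Big|\int S_{n,t}(\phi)\,\psi'(t)\,dt\Big|\le C\|\phi\|_{C^1}\|\psi\|_\infty .$$
So the functions $t\mapsto S_{n,t}(\phi)$ are bounded in $BV$, and their distributional limit is $S_t(\phi)$. After a diagonal extraction, for almost every $t$,
$$S_{n,t}(\phi)\to S_t(\phi)\quad\text{for all $\phi$ in a countable uniformly dense set.} \tag{3.3}$$

For a finite signed measure $\varsigma$ and $h>0$, define
$$\mathcal M_h(\varsigma)=\inf_{F\text{ finite}}\big(h\,\#F+|\varsigma|(\mathbb R^N\setminus F)\big).$$
This is the total variation of the nonatomic part of $\varsigma$ plus $\sum_x\min(h,|\varsigma(\{x\})|)$.

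Fix $K>0$ and apply Lemma 2.1 with $r=K/m_n$. Let $N_n(t)$ be the number of the resulting balls that meet $\{x\cdot\mathbf e=t\}$, and let $R_n(t)$ be the mass of $|S_{n,t}|$ outside the balls. Then
$$\int N_n\,dt\le8K,\qquad \limsup_n\int R_n\,dt\le CK^{-s}/\mathcal E,\qquad \int\|S_{n,t}\|\,dt\le C .$$
Let $\delta>0$. By Fatou's lemma, $hN_n(t)+R_n(t)+\delta\|S_{n,t}\|$ has a finite lower limit for almost every $t$. For such a $t$ satisfying (3.3), take a subsequence realizing the lower limit, along which $N_n(t)$ is constant and the centres of these balls converge. The masses are bounded, so $S_{n,t}\to S_t$ weakly. The radii tend to zero. Taking for $F$ the set of limits of the centres gives
$$\mathcal M_h(S_t)\le\liminf_n\big(hN_n(t)+R_n(t)+\delta\|S_{n,t}\|\big).$$
Integrate, let $\delta\to0$, and choose $K=(h\mathcal E)^{-1/(1+s)}$. We obtain
$$\int\mathcal M_h(S_t)\,dt\le Ch^{s/(1+s)}\mathcal E^{-1/(1+s)} . \tag{3.4}$$
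Letting $h\to0$ shows that almost every $S_t$ is purely atomic.

By Theorem 3.1, the $N$ columns of $\mathsf T$ have densities with respect to $\mathcal H^1$ on one countably 1-rectifiable set $\Gamma$, and each is parallel to its tangent $\tau$. A symmetric matrix with all columns parallel to $\tau$ is a multiple of $\tau\otimes\tau$. Taking traces gives
$$\mu=\Theta\,\mathcal H^1|_\Gamma,\qquad \mathsf T=\lambda\,\tau\otimes\tau\,\mu .$$
Divide (2.1) by $\lambda E_n$ and pass to the limit. Since $\nabla\log a_n\to\nabla\log a$ uniformly and $\lambda(p+1)\beta=1$, we get (3.1).

Finally take $\mathbf e'=\mathbf e$. By the area formula, the left side of (3.4) equals
$$\int_\Gamma\min(h,\lambda\Theta|\tau\cdot\mathbf e|)\,|\tau\cdot\mathbf e|\,d\mathcal H^1.$$
Summing over the coordinate directions gives (3.2). ∎

A *simple curve* is an embedded closed $C^1$ curve in $\Omega$, or a *chord*: an embedded $C^1$ arc in $\bar\Omega$ meeting $\partial\Omega$ exactly at its two ends. It is a *simple geodesic* of $a$ if $(\omega\tau)'=\nabla\omega$, where the prime is the derivative in Euclidean arclength, and if it is orthogonal to $\partial\Omega$ at its ends, if any. We write $\ell=\int_\Gamma\omega\,d\mathcal H^1$.

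COROLLARY 3.1. *If the measure $\mu$ in Theorem 3.2 is carried by a simple curve $\Gamma$, then $\Gamma$ is a simple geodesic, $\mu=\ell^{-1}\omega\,\mathcal H^1|_\Gamma$, and $\mathcal E\le C\ell^{-s}$.*

Proof. Fields supported in $\Omega$ give $(\Theta\tau)'=\Theta\nabla\log\omega$ in distributions. Hence $\Theta$ is absolutely continuous and $\Theta'=\Theta(\log\omega)'$. So $\Theta=\omega/\ell$ and $(\omega\tau)'=\nabla\omega$. Fields tangent to $\partial\Omega$ now give orthogonality at the ends. The last claim is (3.2) with $h=\min\omega/\ell$. ∎

## 4 A construction along geodesics and its convergence

We place $n$ peaks of alternating sign along a geodesic, at equal distances in the metric $\omega^2|dx|^2$. The first approximation is a slowly modulated wave train in the sense of Whitham [18]. Its linearization may be singular, and we never invert it. The error is moved into the cores of the peaks, where $u$ is bounded away from zero, and is then absorbed into the control.

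### 4.1 Three auxiliary problems

Fix $0<\alpha<\min(1,p-1)$ and use variables $(t,Y)\in\mathbb R\times\mathbb R^{N-1}$, with $\partial_i=\partial/\partial Y_i$. We say that a function *decays* if its $C^{2,\alpha}$ norm on the unit ball around $(t,Y)$ is $O(e^{-c|Y|})$ for some $c>0$, uniformly in $t$.

Minimization with symmetrization [7,12] gives a positive $H_0^1$ solution of $-\Delta U=f(U)$ in the slab $\Sigma=(0,\pi)\times\mathbb R^{N-1}$. It is symmetric and nonincreasing in $|Y|$ and in $|t-\pi/2|$. Extend it by odd reflection, so that $U(t+\pi,Y)=-U(t,Y)$. The barrier $\cos(\frac12(t-\frac\pi2))e^{-c|Y|}$ and Schauder estimates show that $U$ and $\nabla U$ decay. By the strong maximum principle, $U_t>0$ for $|t|<\pi/2$, and $\partial_iU<0$ in $\Sigma\cap\{Y_i>0\}$. Put
$$e_0=\int_\Sigma|\nabla U|^2=\int_\Sigma U^{p+1},\qquad L=-\Delta-p|U|^{p-1},$$
$$F_0=(N-1)U_t+2Y\cdot\nabla_YU_t,\qquad F_i=2Y_iU_{tt}-\partial_iU+\beta^{-1}Y_if(U).$$

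LEMMA 4.1. *There are decaying solutions of $LZ_j=F_j$, $0\le j\le N-1$, that change sign under $t\mapsto t+\pi$. Moreover $Z_0$ is radial in $Y$, and $Z_i=Y_iz(t,|Y|)$ for $i\ge1$, with one function $z$.*

Proof. Consider $L$ with Dirichlet conditions on $\{|t|<\pi/2\}$ and on $\Sigma\cap\{Y_i>0\}$. In both cases the essential spectrum is $[1,\infty)$. The kernels contain $U_t$ and $\partial_iU$ respectively. These functions have one sign, so they span the kernels.

Integration by parts in $Y$ gives $\int F_0U_t=0$. Testing the equation of $U$ with $Y_i\partial_iU$ gives $\int_\Sigma(\partial_iU)^2=(\frac12-\frac1{p+1})e_0$. Hence
$$\int_\Sigma F_i\,\partial_iU=\int_\Sigma U_t^2-\int_\Sigma(\partial_iU)^2-\frac{e_0}{(p+1)\beta}=\lambda e_0-\lambda e_0=0 .$$
Both problems are therefore solvable. The solutions orthogonal to the kernels inherit the symmetries and the angular dependence of $F_j$. Extend them by odd reflection. Decay follows as for $U$. ∎

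The next lemma is needed only at the ends of a chord.

LEMMA 4.2. *Let $h(Y)$ decay and let $0<t_0<1$. There is $c>0$ such that for every $\delta>0$ there is a decaying function $V$ on $\{t\ge0\}$ with*
$$V(0,\cdot)=h,\qquad |LV|\le\delta e^{-c|Y|},\qquad LV=0\ \text{ where }\operatorname{dist}(t,\pi\mathbb Z)\ge t_0 .$$

Proof. Let $H$ be the decaying harmonic function in $\{0<t<1\}$ with boundary values $h$ and $0$. Let $\eta(t)$ be a cutoff equal to 1 near 0 and vanishing for $t\ge t_0$. The function $g=L(\eta H)$ vanishes at $t=0$. So its odd extension is $C^\alpha$, with exponential decay in $Y$.

On $(\mathbb R/\pi\mathbb Z)\times\mathbb R^{N-1}$ consider
$$L_\vartheta=e^{-i\vartheta t}Le^{i\vartheta t}:H^2\to L^2,\qquad g_\vartheta=\sum_je^{-i\vartheta(t+\pi j)}g(t+\pi j,Y).$$
We use Thomas's argument [16]. The free part of $L_\vartheta$ has symbol $(2l+\vartheta)^2+|\xi|^2$, $l\in\mathbb Z$, so it is invertible for $0<\operatorname{Re}\vartheta<2$. The potential is a relatively compact perturbation. For $\vartheta=1+ib$ the symbol has modulus at least $2|b|$, so $L_\vartheta$ is invertible when $b$ is large. By the analytic Fredholm theorem, $L_\vartheta$ is invertible outside a discrete subset of this strip.

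Choose a compact set $K\subset(0,2)$ of invertible parameters with $2-|K|$ small, and put
$$V_1=\frac12\int_Ke^{i\vartheta t}L_\vartheta^{-1}g_\vartheta\,d\vartheta .$$
Then $g-LV_1=\sum_jc_j\,g(t+\pi j,Y)$ with $|c_j|\le2-|K|$, and these translates have disjoint supports. Conjugation by $e^{c'\sqrt{1+|Y|^2}}$ preserves invertibility on $K$ if $c'$ is small. Together with Schauder estimates, this shows that $V_1$ decays. Let $V$ be $\eta H$ minus the odd part in $t$ of $\operatorname{Re}V_1$. Since $g$ is odd and the potential is even, $V$ has the stated properties. ∎

Now let $\Omega_\varepsilon=\Omega/\varepsilon$ and $0<r_0<1$. Let $X_1,\dots,X_n$ be points for which the balls $B_{2r_0}(X_j)$ are disjoint and lie in $\Omega_\varepsilon$. Put
$$d(X)=1+\min_j|X-X_j|,\qquad \|g\|_q=\sup_{\Omega_\varepsilon}d^q|g|,$$
and fix an integer $M$ with $(p-1)M\ge2N+3$.

LEMMA 4.3. *There are linear operators $\mathcal S,\mathcal P$ such that $\mathcal Pg$ is supported in $\bigcup_jB_{r_0}(X_j)$ and*
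$$-\Delta\mathcal Sg=g-\mathcal Pg,\qquad \mathcal Sg|_{\partial\Omega_\varepsilon}=0,\qquad \|\mathcal Sg\|_M+\|\mathcal Pg\|_{C^2}\le C_0\|g\|_{pM}.$$
*The constant $C_0$ depends only on $\Omega,p,M,r_0$.*

Proof. The Green function of $\Omega_\varepsilon$ satisfies
$$|\partial_{X'}^\iota G(X,X')|\le C_\iota|X-X'|^{2-N-|\iota|},\qquad |\iota|\ge1, \tag{4.1}$$
see [10]. By scaling, the constants do not depend on $\varepsilon$. Put $K=M+N$, and fix $\psi\in C_c^\infty(B_{r_0})$ with integral 1.

First suppose that $|g|\le1$ and that $g$ is supported in $B_R(X_j)$, $R\ge1$. Choose
$$P=\sum_{|\iota|<K}c_\iota\,\partial^\iota\psi(\cdot-X_j)$$
so that $g-P$ is orthogonal to all polynomials of degree less than $K$. The system for the coefficients is triangular and gives $|c_\iota|\le CR^{N+|\iota|}$. Let $v$ be the Green potential of $g-P$, and put $D=|X-X_j|$. We claim that
$$|v(X)|\le CR^{N+K+2}(1+D)^{-K}. \tag{4.2}$$

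For $D\ge C_1R$, with $C_1$ large, subtract from $G(X,\cdot)$ its Taylor polynomial of degree $K-1$ at $X_j$. Any two points of $\Omega_\varepsilon$ are joined within it by a path of length comparable to their distance. Taylor's formula along such paths and (4.1) give $|v(X)|\le CR^{N+K}D^{-K}$.

The same argument with degree zero bounds the potential of $g-c_0\psi(\cdot-X_j)$ by $CR^N$ on $\{D=C_1R\}$. The maximum principle then bounds it by $CR^{N+2}$ on $\{D\le C_1R\}$. For $|\iota|\ge1$, the potential of $\partial^\iota\psi(\cdot-X_j)$ is $O((1+D)^{-|\iota|})$ by (4.1). These bounds prove (4.2) for $D\le C_1R$ as well.

Now let $\|g\|_{pM}\le1$. Split $g$ according to the nearest point $X_j$ and the dyadic size $R$ of $d$. Each piece is bounded by $CR^{-(N+K+3)}$. Sum the corresponding functions $v$ and $P$, and use $\sum_j(1+|X-X_j|)^{-K}\le Cd^{N-K}$. ∎

### 4.2 The flow chart of the construction

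Let $a$ be a smooth control and $\Gamma$ a simple geodesic of $a$, parametrized by Euclidean arclength as $\Gamma(\sigma)$. Write $\omega(\sigma)=\omega(\Gamma(\sigma))$. The curvature vector $\kappa$ is the normal part of $\beta\nabla\log a$. For a chord, extend $a$ smoothly and prolong the geodesic slightly. In a thin tube use Fermi coordinates $x=\Gamma(\sigma)+y$, $y\perp\Gamma'(\sigma)$, with components in a parallel normal frame.

**Step 1:** For large even $n$ put $\varepsilon=\ell/(n\pi)$, $X=x/\varepsilon$, and
$$\Phi(\sigma)=\int_0^\sigma\omega,\qquad t=\frac{\Phi(\sigma)}\varepsilon,\qquad Y=\frac{\omega(\sigma)y}\varepsilon,\qquad A=\omega(\sigma)^{(N-2)/2}.$$
Along $\Gamma$ we have
$$aA^{p-1}=\omega^2,\qquad aA^{p+1}\omega^{-N}=1. \tag{4.3}$$
Let $X_j$ be the point with $t=(j-\frac12)\pi$ and $Y=0$. Fix $r_0$ so that the balls $B_{2r_0}(X_j)$ are disjoint and $|U|\ge\frac12\max U$ on them. In the tube, $d$ is comparable to $1+|Y|$.

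**Step 2:** Fix $\varrho>0$ with $C_0\,p\,(2\varrho)^{p-1}\max a\le\frac12$. Choose a small $t_0$ and a smooth cutoff $\chi(t,|Y|)$, $\pi$-periodic in $t$, such that:

- $\chi=0$ if $\operatorname{dist}(t,\pi\mathbb Z)\le2t_0$ or $|Y|\ge1/t_0$;
- $d^M|AU|\le\varrho/2$ at the points of the tube where $\chi\ne1$.

This is possible, independently of $n$, because $|U|\le C\operatorname{dist}(t,\pi\mathbb Z)e^{-c|Y|}$.

**Step 3:** With a fixed cutoff $\zeta(|y|)$ supported in the tube and equal to 1 near $\Gamma$, set
$$w=\zeta A\,[U+\varepsilon Z],\qquad Z(\sigma;t,Y)=\frac{\omega'}{\omega^2}Z_0+\sum_i\frac{\kappa_i}\omega Z_i . \tag{4.4}$$
This does not depend on the normal frame. It is well defined on a closed curve since $n$ is even.

**Step 4** (chords only): Near the end $\sigma=0$, the boundary is a graph $\sigma=\varphi(y)=O(|y|^2)$. Put $t'=t-\Phi(\varphi(y))/\varepsilon$, so that the domain is locally $\{t'>0\}$. On the boundary, parametrized by $Y$, we have $t=\varepsilon B(Y)+O(\varepsilon^2|Y|^3)$ for a quadratic form $B$. Given $\delta>0$, take $V$ from Lemma 4.2 with
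$$h(Y)=B(Y)U_t(0,Y)+Z(0;0,Y).$$
Let $k(Y)$ be the boundary value of $U+\varepsilon Z-\varepsilon h$. From the bracket in (4.4) subtract
$$\varepsilon\zeta_1(\sigma)V(t',Y)+\eta(t')k(Y),$$
where $\zeta_1$ is a fixed cutoff equal to 1 near this end of the tube and 0 near the other, and $\eta$ is as in the proof of Lemma 4.2. Treat the other end in the same way. Now $w=0$ on $\partial\Omega_\varepsilon$.

**Step 5:** Write $a$ for $a(\varepsilon X)$, and put $\mathcal N(v)=\Delta_Xw+af(w+v)$. Solve by iteration
$$v=\mathcal S[(1-\chi)\mathcal N(v)]. \tag{4.5}$$

**Step 6:** Put $b=\chi\mathcal N(v)+\mathcal P[(1-\chi)\mathcal N(v)]$ and output
$$u_n(x)=\varepsilon^{-2/(p-1)}(w+v)(x/\varepsilon),\qquad a_n(x)=a(x)-\frac b{f(w+v)}(x/\varepsilon),$$
where the quotient is zero outside the support of $b$.

### 4.3 Convergence of the construction

THEOREM 4.1. *Let $a\in C^\infty(\bar\Omega)$ be a control and $\Gamma$ a simple geodesic of $a$. For all large even $n$ there are equilibrium pairs $(a_n,u_n)$ such that:*

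*(i) $a_n\to a$ in $C^1(\bar\Omega)$. If $\Gamma$ is closed, the convergence holds in $C^{1,\gamma}$ for all $0<\gamma<\min(1,p-1)$.*

*(ii) $E(u_n)=(e_0+o(1))(\pi/\ell)^sn^{1+s}$ and $\mu_{u_n}\to\ell^{-1}\omega\,\mathcal H^1|_\Gamma$.*

*(iii) $m^*(u_n)\le C_*n$, where $C_*$ depends only on $N$, $p$ and upper and lower bounds for $a$.*

*In particular, the sequence is efficient at $a$, with $\mathcal E\ge e_0\pi^sC_*^{-1-s}\ell^{-s}$.*

Proof. We first estimate the residual $\mathcal R=\mathcal N(0)$. With $\mathsf h=1-\kappa\cdot y$,
$$\Delta_x=\mathsf h^{-2}\partial_\sigma^2+\Delta_y-\mathsf h^{-1}\kappa\cdot\nabla_y+\mathsf h^{-3}(\kappa'\cdot y)\partial_\sigma .$$
The geodesic equation gives $a(x)=a(\Gamma(\sigma))(1+\beta^{-1}\kappa\cdot y+O(|y|^2))$. Using (4.3) and $2A'/A=(N-2)\omega'/\omega$, we find
$$\Delta_X(AU)+af(AU)=\varepsilon A\omega^2\Big(\frac{\omega'}{\omega^2}F_0+\sum_i\frac{\kappa_i}\omega F_i\Big)+O(\varepsilon^2e^{-c|Y|}).$$
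The term $\varepsilon AZ$ contributes $-\varepsilon A\omega^2LZ$, which cancels the first-order term. Since $f$ is locally $C^{1,\alpha}$, the remainder is $O(\varepsilon^{1+\alpha}e^{-c|Y|})$. The cutoff $\zeta$ acts only where $|Y|\ge c/\varepsilon$, so its error obeys the same bound.

For a chord, the decay of $\nabla U$ and $Z$ in $C^{2,\alpha}$ gives $k=O(\varepsilon^{1+\alpha}e^{-c|Y|})$, with two derivatives. Also $t'-t=O(\varepsilon|Y|^2)$. Hence the layer $V$ contributes $\varepsilon A\omega^2\zeta_1(LV)(t',Y)$, up to an exponentially decaying error of order $\varepsilon^{1+\alpha}$.

On $\operatorname{supp}\chi$, both $(LV)(t',Y)$ and $\eta(t')$ vanish, $U$ is bounded away from zero, and all the profiles are smooth. There the expansions hold with remainder $O(\varepsilon^2)$ and may be differentiated. Altogether,
$$\epsilon_n:=\|\mathcal R\|_{pM}+\|\chi\mathcal R\|_{C^2}\le C\delta\varepsilon+C_\delta\varepsilon^{1+\alpha}, \tag{4.6}$$
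where $C$ does not depend on $\delta$. For a closed curve the term $C\delta\varepsilon$ is absent. For a chord let $\delta=\delta_n\to0$ so slowly that $\epsilon_n=o(\varepsilon)$, and that $w-\zeta AU\to0$ in $\|\cdot\|_M$ and in $C^2$.

Next we solve (4.5). For large $n$, $|w|\le\varrho d^{-M}$ wherever $\chi\ne1$. If $\|v\|_M,\|\tilde v\|_M\le\varrho$, the choice of $\varrho$ gives
$$\|(1-\chi)(\mathcal N(v)-\mathcal N(\tilde v))\|_{pM}\le\frac1{2C_0}\|v-\tilde v\|_M .$$
By Lemma 4.3 and the contraction principle, (4.5) has a solution with
$$\|v\|_M\le2C_0\epsilon_n,\qquad \|(1-\chi)\mathcal N(v)\|_{pM}\le2\epsilon_n .$$
It satisfies $\Delta(w+v)+af(w+v)=b$.

On the support of $b$, both $|w|$ and $|w+v|$ are bounded below by a positive constant. Thus $a_n$ is well defined and $u_n$ solves (1.1) with weight $a_n$. Since $|v|+|\Delta v|\le C\epsilon_n$, interior estimates bound $v$ by $C\epsilon_n$ in $C^{1,\gamma}$ near that support, for every $\gamma<1$. As $f$ is smooth away from zero, $\|b/f(w+v)\|_{C^{1,\gamma}(\Omega_\varepsilon)}\le C\epsilon_n$. In the original variables,
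$$\|a_n-a\|_{C^1}\le C\epsilon_n\varepsilon^{-1},\qquad \|a_n-a\|_{C^{1,\gamma}}\le C\epsilon_n\varepsilon^{-1-\gamma}.$$
This proves (i), on taking $\alpha>\gamma$ for a closed curve.

For (ii), note that $w+v=\zeta AU+o(1)d^{-M}$ and $\int d^{-M(p+1)}\le Cn$. By (4.3), for continuous $\phi$,
$$\int_\Omega a_n|u_n|^{p+1}\phi\,dx=\varepsilon^{-s}\Big(e_0\sum_{j=1}^n\phi(\varepsilon X_j)+o(n)\Big).$$
The points $\varepsilon X_j$ are equally spaced for the measure $\omega\,d\mathcal H^1$. Taking $\phi=1$ gives the gain, and (2.3) gives the limit measure.

For (iii), the rescaled potential $W=pa_n|w+v|^{p-1}$ satisfies $W\le Cd^{-2N-3}$. For large $n$, this constant and the separation of the $X_j$ depend only on the quantities named in (iii). Let $\phi\in H^1_0(\Omega_\varepsilon)$, extended by zero, have mean zero on every $B_1(X_j)$. Poincaré's inequality gives, for $R\ge1$,
$$\int_{B_R(X_j)}\phi^2\le CR^{N+2}\int_{B_R(X_j)}|\nabla\phi|^2 .$$
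These balls overlap at most $CR^N$ times. Hence
$$\int_{R/2\le d<R}W\phi^2\le CR^{-1}\int|\nabla\phi|^2 .$$
Summing dyadically, we fix $R_1$ with $\int_{d\ge R_1}W\phi^2\le\frac14\int|\nabla\phi|^2$.

Cover $\{d<R_1\}$ by at most $Cn$ disjoint cubes of a small fixed side. If $\phi$ also has mean zero on each cube, then $\int_{d<R_1}W\phi^2\le\frac14\int|\nabla\phi|^2$. So $Q$ is positive definite on a subspace of codimension at most $C_*n$. ∎

## 5 Optimal and Generic Controls

We return to the min-equilibrium problem. Fix $0<\gamma<\min(1,p-1)$ and let
$$\mathcal A_\Lambda=\{a:\ a\ge1/\Lambda,\ \|a\|_{C^{1,\gamma}(\bar\Omega)}\le\Lambda\}.$$
For a riskiness budget $k$, let $J_k$ be the infimum of $J(a,u)$ over equilibrium pairs with $a\in\mathcal A_\Lambda$ and $m(u)\le k$.

THEOREM 5.1. *Let $\Lambda$ be sufficiently large, depending on $\Omega,p,\gamma$. For all large $k$, $J_k$ is attained at some pair $(a_k,u_k)$, and*
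$$ck^{1+s}\le-J_k\le Ck^{1+s}$$
*with $c,C>0$ independent of $k$. Every sequence of optimal pairs with $k\to\infty$ has a subsequence along which $a_k\to a$ in $C^1$ and $\mu_{u_k}$ converges to a geodesic net of $a$.*

Proof. Take a circle in $\Omega$ and a smooth control for which, near the circle, $\omega$ is the reciprocal of the distance to its centre. The circle is then a geodesic. For large $\Lambda$ this control is interior to $\mathcal A_\Lambda$ in the $C^{1,\gamma}$ norm. Theorem 4.1, with the largest even $n\le k/C_*$, gives the lower bound. Lemma 2.2 gives the upper bound.

Since $p$ is subcritical, equilibria of bounded gain with $a\in\mathcal A_\Lambda$ are precompact in $C^1$. The set $\mathcal A_\Lambda$ is compact in $C^1$, and $m$ is lower semicontinuous. So $J_k$ is attained. Optimal pairs are efficient along any subsequence on which the controls converge, and Theorem 3.2 applies. ∎

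Thus the optimal gain exceeds the $k$-th minimax level by a factor of order $k^{s(N-1)/N}$.

To obtain concentration for a fixed control, we need equilibria that persist under perturbation.

LEMMA 5.1. *Every equilibrium pair is a limit in $C^1\times C^2$ of nondegenerate equilibrium pairs.*

Proof. Put $W=a|u|^{p-1}$. For $v\in C_c^\infty(\{u\ne0\})$ and small $\rho$, the function $u_\rho=u+\rho v$ solves (1.1) with the control $a_\rho$ equal to $(af(u)-\rho\Delta v)/f(u_\rho)$ on $\operatorname{supp}v$ and to $a$ elsewhere. The derivative of $a_\rho|u_\rho|^{p-1}$ at $\rho=0$ is $\dot W=-(\Delta v+Wv)/u$.

Let $\phi$ lie in the kernel of $Q$, and suppose that $\int\dot W\phi^2=0$ for all $v$. With $\psi=\phi/u$, on $\{u\ne0\}$ we get
$$0=(\Delta+W)(u\psi^2)=2u\big(|\nabla\psi|^2-(p-1)W\psi^2\big).$$
So $|\nabla\psi|\le C|\psi|$. On a nodal domain $D$ of $u$, the function $\psi$ therefore has one sign or vanishes identically. It is also bounded along the segment from any point of $D$ to a nearest point of $\partial D$, so $\phi$ vanishes at that nearest point. Hence $|\phi|\le C\operatorname{dist}(\cdot,\partial D)$ and $\phi\in H_0^1(D)$.

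Testing the equations of $u$ and $\phi$ against each other in $D$ gives $(p-1)\int_DWu^2\psi=0$. Thus $\phi=0$ wherever $u\ne0$. Then $\phi$ is harmonic in $\Omega$, and so $\phi=0$.

If the kernel is nontrivial, some $v$ therefore makes the form $\int\dot W\phi^2$ nonzero on it. By first-order perturbation of eigenvalues, the nullity drops for small $\rho\ne0$. Repeat finitely many times. ∎

THEOREM 5.2. *Let $\Omega$ be convex with positive principal curvatures. There are a neighborhood $\mathcal O$ of $1$ in $C^1(\bar\Omega)$, a dense $G_\delta$ subset $\mathcal O'\subset\mathcal O$ and $c>0$ with the following property. For each $a\in\mathcal O'$, problem (1.1) with this fixed $a$ has nondegenerate solutions $u_j$ such that*
$$E(u_j)\to\infty,\qquad E(u_j)\ge c\,m(u_j)^{1+s},\qquad \mu_{u_j}\to\ell^{-1}\omega\,\mathcal H^1|_\Gamma,$$
*where $\Gamma$ is a geodesic chord of $a$ orthogonal to $\partial\Omega$.*

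Proof. Choose $\kappa_0>0$ smaller than all principal curvatures of $\partial\Omega$ and than $1/(4\operatorname{diam}\Omega)$. Let $\mathcal O$ be a small open ball about 1 in which $\frac12<a<2$ and $|\nabla\log\omega|<\kappa_0$.

Consider the $C^{1,1}$ arcs in $\bar\Omega$ that have curvature at most $\kappa_0$ and end orthogonally on $\partial\Omega$. They are embedded, cannot touch $\partial\Omega$ between their ends, and have lengths between two positive constants. So they are chords and form a compact family in $C^1$. The set $\mathcal C$ of probability measures carried by one of them is weakly compact.

Fix a metric for weak convergence. Let $\mathcal O_j$ be the set of $a\in\mathcal O$ having a nondegenerate solution with
$$E(u)>j,\qquad E(u)>c\,m(u)^{1+s},\qquad \operatorname{dist}(\mu_u,\mathcal C)<1/j .$$
By the implicit function theorem, $\mathcal O_j$ is open.

Let $a\in\mathcal O$ be smooth. Then $\partial\Omega$ is strictly convex for $\omega^2|dx|^2$. A Riemannian ball with strictly convex boundary has an orthogonal geodesic chord [4], and here this chord belongs to the family above. Apply Theorem 4.1 and then Lemma 5.1, noting that a small perturbation of $u_n$ has index at most $m^*(u_n)$. Since $\ell$ and $C_*$ are bounded uniformly in $\mathcal O$, one choice of $c$ shows that every such $a$ lies in the closure of every $\mathcal O_j$.

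Hence $\mathcal O'=\bigcap_j\mathcal O_j$ is a dense $G_\delta$ subset of $\mathcal O$. For $a\in\mathcal O'$ the corresponding solutions form an efficient sequence. A subsequence of their measures converges to an element of $\mathcal C$, and Corollary 3.1 identifies the limit. ∎

Two problems remain open: whether every finite geodesic net with junctions is the limit of an efficient sequence, and whether the conclusion of Theorem 5.2 holds for $a\equiv1$ on every such domain.
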